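# Shoreline Scheduling with a Return to the Depot: Tight Quasi-Polynomial Bounds under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A vehicle leaves a depot at one end of a shoreline to serve $n$ jobs. Travel times are integers of size at most $D$ that satisfy the shoreline inequalities, and deadlines are non-decreasing along the shoreline. If the vehicle may stop anywhere, it is known that the number of late jobs can be minimized in $O(n^3)$ time. We ask what happens when the vehicle must be back at the depot by a given time. The problem becomes NP-hard. It can be solved exactly, even with job weights, in $(nD)^{O(\log D)}$ time. Under the Exponential Time Hypothesis, $(nD)^{o(\log D)}$ time is not enough to decide whether all jobs can be on time. Under that hypothesis, the problem is therefore neither pseudo-polynomially solvable nor strongly NP-hard. The same bounds hold without the return if the deadline of the job nearest to the depot is arbitrary.

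**Keywords:** scheduling, shoreline, deadlines, quasi-polynomial time.

## RÉSUMÉ

Un véhicule part d'un dépôt situé à l'extrémité d'un littoral pour exécuter $n$ tâches dont les échéances sont non décroissantes le long de celui-ci. Les temps de parcours sont des entiers bornés par $D$ qui satisfont les inégalités du littoral. Si le véhicule doit regagner le dépôt avant une date donnée, la minimisation du nombre de tâches en retard devient NP-difficile. On la résout en temps $(nD)^{O(\log D)}$. Sous l'hypothèse du temps exponentiel, l'exposant est optimal à un facteur constant près.

**Mots-clés:** ordonnancement, littoral, échéances, temps quasi polynomial.

## 1. Introduction

We study the following single vehicle problem. A depot $0$ and jobs $1,\dots,n$ lie in this order on a *shoreline*. This means that the travel times are non-negative integers with $t_{ii}=0$, $t_{ij}=t_{ji}$ and

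$$\max\{t_{ik},t_{kj}\}\le t_{ij}\le t_{ik}+t_{kj}\qquad(0\le i\le k\le j\le n).\tag{1}$$

The jobs have integer *shoreline deadlines* $0\le d_1\le\dots\le d_n$. A *route* is a sequence of distinct points that starts at the depot at time zero. It is *feasible* if it reaches each of its jobs by the deadline. Jobs left off the route are *late*. The *round trip problem* is to find a feasible route with as few late jobs as possible, after which the vehicle can return to the depot by a given integer time $T\ge0$. We write $D=\max\{2,t_{0n}\}$, so that no travel time exceeds $D$.

Gendreau, Laporte and Solomon (1991) considered this model without the return, as a sequence dependent relative of the problem of Moore (1968). They showed that the on-time jobs can be served in increasing order, and deduced an $O(n^3)$ dynamic program. Yet a vehicle usually has to come home, and a machine often has to be reset before the end of a shift. How much does this one extra constraint cost?

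A small example shows that the order of service changes. Let $t_{04}=5$, $t_{23}=1$, $t_{24}=t_{34}=2$, and let all other travel times among $0,\dots,4$ equal $3$. Take deadlines $3,8,9,9$ and $T=12$. The only way to serve every job is $(0,1,4,2,3,0)$, which changes direction three times.

We prove that the round trip problem is NP-hard and solvable in $(nD)^{O(\log D)}$ time. We also prove that the order of the exponent is optimal under the Exponential Time Hypothesis (ETH). Thus, under ETH, the problem belongs to neither of the two usual kinds of hard number problems (Garey and Johnson, 1979): it has no pseudo-polynomial algorithm, and it is not strongly NP-hard. The lower bounds concern general matrices satisfying (1). We do not claim them for points in the plane.

Shorelines were introduced by Psaraftis, Solomon, Magnanti and Kim (1990). For jobs with release times, they gave an exact algorithm on a straight line and heuristics on general shorelines. Tsitsiklis (1992) treated deadlines on a line. Ren and Salavatipour (2024) obtained approximation schemes for arbitrary deadlines in other restricted metrics. Quasi-polynomial problems from other areas are discussed by Papadimitriou and Yannakakis (1996).

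Matrices satisfying the left inequality of (1) are also called anti-Robinson matrices, and they belong to the class of Demidenko matrices. The work closest to our method is that of Çela, Deineko and Woeginger (2020), who find shortest Hamiltonian paths with given ends on Demidenko matrices in polynomial time. They show that an optimal path from the first city can be taken to be an inward spiral, in which each monotone run jumps over the range of the next run in the same direction. We use their spiral and their exchange of crossing arcs. With deadlines, their conclusion survives for forward runs but fails for backward runs. Our main structural result is that only $O(\log D)$ earlier backward runs need to stop under any one forward jump. To our knowledge, the complexity of the round trip problem has not been studied before.

Section 2 gives the lower bounds and a solvable case. The structural result is proved in Section 3 and turned into an algorithm in Section 4. Section 5 concludes.

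## 2. Complexity and solvable cases

The lower bounds come from a construction in which the vehicle must sweep repeatedly through one pool of jobs. The deadline at the end of a sweep tests one linear inequality. Each additional sweep multiplies the travel times by only a constant factor.

**Lemma 1.** Let $A$ be a $k\times N$ integer matrix with entries of absolute value at most $W$, where $k,N,W$ are positive integers. Let $\beta$ be an integer vector with $|\beta_r|\le NW$. One can construct in polynomial time a round trip instance with $O(kN)$ jobs and all data at most $8^kW(2kN)^{O(1)}$, in which all jobs can be served if and only if $Ax\le\beta$ for some $x\in\{0,1\}^N$.

**Proof:** *Points.* Let $K=k+2$. From left to right, the shoreline consists of

$$\underbrace{v_0=0,\ a_1,\ v_1,\ a_2,\ \dots,\ v_{K-1},\ a_K}_{\text{left anchors}},\quad\text{the pool},\quad\underbrace{p_K,\ \dots,\ p_1}_{\text{right anchors}}.$$

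The pool contains jobs $y_{qs}$ $(1\le q\le N,\ 1\le s\le k+1)$ and $z_{qr}$ $(1\le q<N,\ 1\le r\le K)$. From right to left, they appear in the groups $y_{1\cdot},z_{1\cdot},y_{2\cdot},\dots,z_{N-1,\cdot},y_{N\cdot}$, in any order within a group. We also write $z_{0r}=p_r$ for all $r$, $z_{Nr}=v_r$ for $r<K$, and $z_{NK}=0$.

*Coarse distances.* Let $\rho_r=8^{K-r}$. Define heights by $h(v_{r-1})=h(a_r)=2\rho_r$ and $h(p_r)=\rho_r$, with $h=0$ on the pool. Define a symmetric matrix $B$ with zero diagonal as follows. For a left anchor $i$ and a right anchor $j$, let $B_{ij}=h(i)+h(j)$, unless $(i,j)=(a_r,p_s)$ with $s\ge r$. For these exceptions and for all other pairs, let $B_{ij}=\max\{h(i),h(j)\}$. Then

$$\max\{h(i),h(j)\}\le B_{ij}\le h(i)+h(j)\qquad(i\ne j),\tag{2}$$

which implies the triangle inequality.

Let $i<j$. Heights do not decrease away from the pool, and it follows from the definition that $B_{ij}$ does not decrease when $j$ moves right. When $i$ moves left, the only step at which a decrease could occur is from $v_r$ to $a_r$, with $j=p_s$ and $s\ge r$. There the value changes from $2\rho_{r+1}+\rho_s$ to $2\rho_r$, which is larger. Hence $B$ satisfies (1).

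*Fine distances.* Let $\Lambda=4kNW+1$. Put $S_r=\{r,r+1\}$ for $r\le k$, $S_{k+1}=\{1\}$ and $S_{k+2}=\{k+1\}$. For $1\le r\le K$ and $1\le q\le N$, the following pairs are *admissible*:

(i) $\{v_{r-1},a_r\}$ and $\{a_r,p_r\}$;

(ii) $\{z_{q-1,r},y_{qs}\}$ and $\{y_{qs},z_{qr}\}$ for $s\in S_r$;

(iii) $\{z_{q-1,r},z_{qr}\}$ if $r>k$.

Define a symmetric cost $e$ by setting, for $r\le k$ and with $A_{0q}=0$,

$$e(z_{q-1,r},y_{qr})=2W,\qquad e(z_{q-1,r},y_{q,r+1})=2W+A_{rq}-A_{r-1,q}.$$

These values lie in $[0,4W]$. Let $e=0$ on the other admissible pairs and $e=\Lambda$ on inadmissible pairs. With $U=(n+2)^2\Lambda$, the travel times are

$$t_{ij}=UB_{ij}+\Lambda(|i-j|+1)+e(i,j)\qquad(i\ne j).\tag{3}$$

Since $0\le e\le\Lambda$, the term $\Lambda|i-j|$ preserves the left inequality of (1), and the constant term $\Lambda$ preserves the right one. The last two terms of (3) add up to less than $U$ over any round trip.

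*Deadlines.* For $x\in\{0,1\}^N$, define a round trip through all jobs by

$$R(x)=(0,a_1,P_1,a_2,P_2,\dots,a_K,P_K).\tag{4}$$

The *sweep* $P_r$ is a decreasing path through $z_{0r},z_{1r},\dots,z_{Nr}$. For $r\le k$, it visits $y_{q,r+x_q}$ between $z_{q-1,r}$ and $z_{qr}$. If $x_q=1$, the remaining job $y_{q1}$ is placed on $P_{k+1}$. If $x_q=0$, the remaining job $y_{q,k+1}$ is placed on $P_{k+2}$.

Any path from $p_r$ to $z_{Nr}$ whose interior points, if any, are in the pool has $B$-length $h(p_r)+h(z_{Nr})$. Hence the $B$-length $\theta(j)$ of $R(x)$ up to a left anchor $j$ is independent of $x$, and so is its total $B$-length $\theta^*$. The sum $\ell^*$ of $|i-j|+1$ over all arcs $(i,j)$ of $R(x)$ is also independent of $x$, as is the corresponding sum $\ell_r$ up to $v_r$ for $r\le k$. The $e$-length up to $v_r$ telescopes to $2rNW+(Ax)_r$ for $r\le k$, and the total $e$-length is less than $\Lambda$. Set

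$$d_{v_r}=U\theta(v_r)+\Lambda\ell_r+2rNW+\beta_r\quad(1\le r\le k),\qquad T=U\theta^*+\Lambda\ell^*+\Lambda-1.$$

Every other left anchor $j\neq0$ has deadline $U\theta(j)+U-1$, and all remaining jobs have deadline $T$.

We have $\lfloor d_j/U\rfloor=\theta(j)$ for each left anchor $j\ne0$, and $\lfloor T/U\rfloor=\theta^*$. The deadlines are therefore non-decreasing. The data have the stated size, and $R(x)$ meets all constraints exactly when $Ax\le\beta$. It remains to show that every solution serving all jobs is some $R(x)$.

*The order of the anchors is forced.* Such a solution has $B$-length at most $\theta(j)$ up to each left anchor $j$, and at most $\theta^*$ in total. Suppose inductively that up to $v_{r-1}$ it has the form (4), with arbitrary sequences of pool jobs inside the sweeps. Its $B$-length so far is then exactly $\theta(v_{r-1})$.

First, $a_r$ comes next. Indeed, $\theta(a_r)-\theta(v_{r-1})=2\rho_r$, whereas by (2) an indirect path costs at least $4\rho_r$.

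Second, $p_r$ comes directly after $a_r$. The remaining budget is

$$\theta^*-\theta(a_r)=3\rho_r+7\sum_{s>r}\rho_s+h(0)=4\rho_r-1+h(0).$$

If $p_r$ is not next, then the arcs leaving $a_r$, entering $p_r$ and leaving $p_r$ are distinct, and cost at least $2\rho_r$, $\rho_r$ and $\rho_r$. The arc entering the depot is either a fourth arc, of cost at least $h(0)$, or it is $(p_r,0)$, of cost $\rho_r+h(0)$. In both cases the budget is exceeded.

Third, only pool jobs lie between $p_r$ and $z_{Nr}$. For $r=K$, no other jobs are left. For $r<K$, the budget from $p_r$ to $v_r$ is $h(p_r)+h(v_r)$. If there are intermediate jobs, the first and last arcs exhaust this budget. They must cost exactly $h(p_r)$ and $h(v_r)$, and all other arcs must cost zero. If there are at least two intermediate jobs, each is on an arc of cost zero and so is in the pool. A single intermediate job cannot be an unvisited left anchor, since the first arc would cost more than $h(p_r)$. It cannot be a right anchor, since the last arc would cost more than $h(v_r)$. This completes the induction.

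*The sweeps are forced.* The total $B$-length is now exactly $\theta^*$. The sum of $|i-j|+1$ over all arcs is at least $\ell^*$, with equality only if all sweeps are decreasing. By the choice of $T$, all sweeps are decreasing and all arcs are admissible.

Fix $q$. Each of the $k+1$ jobs $y_{qs}$ is preceded by one of the $k+2$ points $z_{q-1,r}$ and followed by one of the points $z_{qr}$. Thus exactly one $z_{q-1,r}$ is followed directly by $z_{qr}$, and this $r$ exceeds $k$. If $r=k+1$, then $y_{q1}$ can only lie between $z_{q-1,1}$ and $z_{q1}$. This in turn forces $y_{q2}$, and so on, giving the pattern for $x_q=0$. If $r=k+2$, the same argument starting from $y_{q,k+1}$ gives the pattern for $x_q=1$. The solution is therefore $R(x)$ for some $x$. □

We use ETH through the following consequence, due to Impagliazzo, Paturi and Zane (2001): satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in $2^{o(M)}$ time.

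**Theorem 1.** It is NP-hard to decide whether a round trip instance has a solution with no late job. Under ETH, this cannot be decided in $(nD)^{o(\log D)}$ time, nor in pseudo-polynomial time.

**Proof:** Take a 3-CNF formula with $M$ clauses. We use the textbook encoding of clauses by digits, spread over several numbers. Give each clause two new 0–1 variables, and require these and the values of its literals to sum to $3$. This system has a 0–1 solution exactly when the formula is satisfiable. For any 0–1 assignment, each of the sums lies between $0$ and $5$.

Let $g=\lceil\sqrt M\rceil$, and split the equations into at most $g$ groups of at most $g$. Add the equations of each group with multipliers $1,6,6^2,\dots$. Since expansions in base $6$ are unique, the 0–1 solutions do not change. Writing each resulting equation as two inequalities gives a system $Ax\le\beta$ with $k\le2g$, $N\le5M$ and all numbers at most $W=6^g$ in absolute value.

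Lemma 1 yields, in polynomial time, an equivalent instance with $n=O(M^{3/2})$ and all data at most $2^{O(\sqrt M)}$. This proves NP-hardness. Since $\log D=\Theta(\sqrt M)$, an algorithm of either stated kind would decide the formula in $2^{o(M)}$ time. □

The same difficulty arises in the original model as soon as one deadline is out of order.

**Corollary 1.** Theorem 1 also holds for the problem without a return, if $d_2\le\dots\le d_n$ and $d_1$ is arbitrary.

**Proof:** Take an instance from Theorem 1, in which all $d_j\le T$, and let $H=T+1$. Add a new depot on the left, at distance $H$ from the old depot, which becomes the first job. Put both of these points at distance $H+t_{0j}$ from each old job $j$. Condition (1) still holds.

Give each old job the deadline $H+d_j$, and the old depot the deadline $2H+T$. A job served after the old depot would be reached at time $2H$ or later, and would be late. So a feasible route through all jobs ends at the old depot. Such routes correspond exactly to the round trips serving all jobs in the given instance. □

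There is an easy case. Suppose that $t_{il}+t_{jk}\le t_{ik}+t_{jl}$ for all $i<j<k<l$, as on a straight line. Together with (1), this gives the conditions of Kalmanson (1975), under which the increasing order is a shortest closed tour on every subset. Sorting a route also preserves feasibility (Gendreau, Laporte and Solomon, 1991, Theorem 1). Their $O(n^3)$ program then solves the round trip problem, once the return time is tested at its last stage.

## 3. Structure of optimal routes

For a sequence $Q$ of distinct points, let $t(Q)$ be its length and $Q^\uparrow$ its increasing rearrangement. Given an integer $\lambda\ge0$, delete all arcs of length greater than $\lambda$. This cuts $Q$ into *$\lambda$-pieces* and $Q^\uparrow$ into *$\lambda$-blocks*. Let $\pi_\lambda$ and $\gamma_\lambda$ be the numbers of pieces and blocks. Part (b) of the next lemma is the argument of Gendreau, Laporte and Solomon (1991, Theorem 1), applied to a subpath.

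**Lemma 2.** (a) Points of $Q$ at distance at most $\lambda$ lie in the same $\lambda$-block. Hence every block is a union of pieces, and

$$t(Q)-t(Q^\uparrow)=\sum_{\lambda\ge0}(\pi_\lambda-\gamma_\lambda),\tag{5}$$

where every term is non-negative.

(b) Let $Q$ be a subpath of a feasible route, and suppose that its first point is its smallest. If $Q$ is replaced by $Q^\uparrow$, all jobs of $Q$ remain on time.

**Proof:** (a) Two points in different blocks enclose an arc of $Q^\uparrow$ longer than $\lambda$, so by (1) their distance exceeds $\lambda$. An arc of length $L$ is deleted for exactly $L$ values of $\lambda$. Thus $t(Q)=\sum_\lambda(\pi_\lambda-1)$ and $t(Q^\uparrow)=\sum_\lambda(\gamma_\lambda-1)$.

(b) The first point does not move. Let $j$ be another point of $Q$, let $j'$ be the last point of $Q$ with $j'\le j$, and let $Q'$ be the part of $Q$ ending at $j'$. The part of $Q^\uparrow$ ending at $j$ is an initial part of $(Q')^\uparrow$. By (a), its length is at most $t(Q')$. So $j$ is now reached no later than $j'$ was before, and $d_{j'}\le d_j$. □

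A *visit* of a route to a set $J$ is a maximal subpath contained in $J$. A *peeling* is a chain of intervals $\{1,\dots,n\}=J_0\supset J_1\supset\dots\supset J_n=\emptyset$, each obtained from the previous one by deleting an end. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 2.** Under (1) and shoreline deadlines, every feasible route can be replaced by a feasible route that has the same jobs, the same last point and no greater length, and that makes at most $7+\log_\varphi D$ visits to each interval of some peeling.

**Proof:** We may assume that the route contains a job. Among the feasible routes with the same jobs, the same last point and no greater length, take the lexicographically smallest.

Put $v_0=0$. For as long as possible, let $p_r$ be the largest job served after $v_{r-1}$, and $v_r$ the smallest job served after $p_r$. The route ends at $p_s$ or at $v_s$ for some $s$. Let $F_r$ be the subpath from $v_{r-1}$ to $p_r$, and $G_r$ the subpath from $p_r$ to $v_r$. Every job $j$ served after $v_{r-1}$ satisfies $v_{r-1}<j\le p_r$.

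Sorting $F_r$ preserves its ends. By Lemma 2, it also preserves feasibility and does not increase the length. By the choice of the route, each $F_r$ is therefore increasing.

*Part 1. Each forward run jumps over the range of the next.* For $r<s$, let $(a_r,b_r)$ be the arc of $F_r$ with $a_r<v_r<b_r$. We claim that $b_r>p_{r+1}$. Without deadlines, this corresponds to Lemma 3.5(i) of Çela, Deineko and Woeginger (2020).

Write $a=a_r$ and $b=b_r$, and suppose that $b<p_{r+1}$. Then $F_{r+1}$ has an arc $(a',b')$ with $a<a'<b<b'$. Reverse the subpath from $b$ to $a'$. This replaces the arcs $(a,b)$ and $(a',b')$ by $(a,a')$ and $(b,b')$, and (1) gives

$$t_{aa'}\le t_{ab},\qquad t_{bb'}\le t_{a'b'}.$$

The new subpath from $a$ to $p_r$ starts at its smallest point and ends at its largest. Sort it, which does not increase its length.

In the resulting route, $b'$ and all subsequent jobs are reached no later than before. Job $b$ is reached no later than $a'$ was before, so every rearranged job $j\ge a'$ is on time. The rearranged jobs $j<a'$ all belong to the sorted subpath, since the jobs of $F_r$ from $b$ onward exceed $a'$. They follow $a$ in increasing order, exactly as they would if the original subpath from $a$ to $a'$ had been sorted. By Lemma 2(b), they too are on time. But the successor of $a$ is now $v_r<b$, which contradicts the choice of the route. This proves the claim.

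For $1\le r<s$, put $I_r=\{j:a_r<j<b_r\}$ and $L_r=t_{a_rb_r}$. Put also $I_0=\{1,\dots,n\}$ and $I_s=\emptyset$. For $r+1<s$ we have $a_r<v_r\le a_{r+1}$ and $b_{r+1}\le p_{r+1}<b_r$. Hence the intervals are nested and $L_r$ is non-increasing. For $1\le q<s$, the interval $I_q$ contains $v_q$ and all subsequent jobs, but no job of $F_1,\dots,F_q$.

*Part 2. Few backward runs stop under a given jump.* Fix $1\le q<s$. Let $r_1<\dots<r_m$ be the indices $r<q$ for which $G_r$ meets $I_q$, and put $\xi_j=L_{r_j}-L_q\ge0$. We claim that

$$\xi_{i-1}\ge1+\sum_{j>i}\xi_j\qquad(2\le i\le m).\tag{6}$$

Let $r=r_i$, and let $Q$ be the subpath from $v_{r-1}$ to $a_q$. Its first point is its smallest, and its largest point is $p_r$. It is not increasing, since it contains $G_r$. Replacing $Q$ by $Q^\uparrow$ gives a lexicographically smaller route with the same last job, in which the jobs of $Q$ are on time. By the choice of the route, the next job $b_q$ must then be reached strictly later than before:

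$$t(Q^\uparrow)+t_{p_rb_q}>t(Q)+L_q.$$

Both $p_r$ and $b_q$ lie in $I_{r_{i-1}}$, so $t_{p_rb_q}\le L_{r_{i-1}}$. Therefore

$$t(Q)-t(Q^\uparrow)\le\xi_{i-1}-1.\tag{7}$$

To bound the left side from below, choose $g_j\in G_{r_j}\cap I_q$ for $j=i,\dots,m$. These jobs occur on $Q$ in this order. Let $\lambda\ge L_q$. The jobs $g_j$ are within distance $\lambda$ of each other, so they lie in one $\lambda$-block. For $j>i$, the arc $(a_{r_j},b_{r_j})$ lies on $Q$ between $g_{j-1}$ and $g_j$, and it is deleted if $L_{r_j}>\lambda$. That block therefore contains at least $1+|\{j>i:L_{r_j}>\lambda\}|$ pieces. By (5),

$$t(Q)-t(Q^\uparrow)\ge\sum_{\lambda\ge L_q}|\{j>i:L_{r_j}>\lambda\}|=\sum_{j>i}\xi_j.$$

Together with (7), this proves (6).

The Fibonacci numbers $f_0=0,\ f_1=1,\dots$ satisfy $f_l=1+\sum_{u\le l-2}f_u$ for $l\ge1$. By (6) and induction, $\xi_{m-l}\ge f_l$ for $0\le l<m$. If $m\ge2$, then $D\ge\xi_1\ge f_{m-1}\ge\varphi^{m-3}$. In all cases,

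$$m\le3+\log_\varphi D.\tag{8}$$

*Part 3. The peeling.* Now rearrange each $G_r$ in decreasing order. Its ends and its set of jobs do not change. By symmetry and Lemma 2(a), its length does not increase. Its jobs are reached no later than $v_r$ was before, and their deadlines are at least $d_{v_r}$. The route thus remains feasible.

Refine the chain $I_0\supseteq\dots\supseteq I_s$ to a peeling. Each interval $J$ of the peeling satisfies $I_q\supseteq J\supseteq I_{q+1}$ for some $0\le q<s$. Every job of the route that lies in $J$ belongs to one of the following subpaths, where these exist:

(i) those of $G_1,\dots,G_{q-1}$ that meet $I_q$;

(ii) $G_q$, $F_{q+1}$ and $G_{q+1}$;

(iii) the part of the route from $v_{q+1}$ onward, if $q+1<s$.

The subpaths in (i) and (ii) are monotone, so each makes at most one visit to $J$. The subpath in (iii) lies entirely in $J$. By (8), there are at most $7+\log_\varphi D$ visits. □

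Theorem 2 does not bound the number of changes of direction. It bounds the number of partial routes that have to be remembered at once when the shoreline is processed from both ends toward the middle.

## 4. Dynamic programming algorithm

We allow each job $j$ a non-negative integer weight $w_j$, and minimize the total weight of the late jobs. Running times count arithmetic operations.

Add a copy $n+1$ of the depot, with $t_{j,n+1}=t_{j0}$ and $d_{n+1}=T$, and put $d_0=0$. No round trip is longer than $(n+1)D$, so larger deadlines can be reduced to this value.

A *fragment* is a sequence of distinct points in which $0$ can only be first and $n+1$ can only be last. Its *label* $(f,g,\delta,\alpha)$ consists of:

- $f$ and $g$: its first and last points;
- $\delta$: its length;
- $\alpha$: the minimum, over its points $j$, of $d_j$ minus the length of the fragment up to $j$.

Thus $\alpha$ is the latest time at which the fragment can be started. Such slack values are standard in routing with time windows (Savelsbergh, 1992). The concatenation of disjoint fragments with labels $(f,g,\delta,\alpha)$ and $(f',g',\delta',\alpha')$ has label

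$$\bigl(f,\ g',\ \delta+t_{gf'}+\delta',\ \min\{\alpha,\ \alpha'-\delta-t_{gf'}\}\bigr).\tag{9}$$

Let $\kappa=\lfloor9+\log_\varphi D\rfloor$. A *state* consists of an interval $J$ of unprocessed jobs and a set of at most $\kappa$ labels. With each state we store one family of disjoint fragments that avoids $J$ and has these labels. The *value* of the family is the total weight of its jobs.

**ALGORITHM ROUND TRIP**

**Step 0.** (Initialization). Create the state with $J=\{1,\dots,n\}$ and the two fragments $(0)$ and $(n+1)$.

**Step 1.** (Extension). For each current state and each end $j$ of its interval $J$, create the following successors with interval $J\setminus\{j\}$.

(a) Declare $j$ late and keep the fragments.

(b) Form a fragment $(X,j,Y)$ in every possible way. Each of $X$ and $Y$ is either empty or an existing fragment, which is then removed from the family. The same fragment may not be used twice, $X$ may not end at $n+1$, and $Y$ may not start at $0$. Compute the new label by (9).

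**Step 2.** (Elimination). Discard every successor that has more than $\kappa$ fragments or a label with $\alpha<0$. Among successors with the same state, keep one of largest value. These become the current states. If their intervals are not empty, go to Step 1.

**Step 3.** (Termination). Among the families consisting of a single fragment from $0$ to $n+1$, output one of largest value. If there is none, declare all jobs late. □

**Theorem 3.** Under (1) and shoreline deadlines, the weighted round trip problem can be solved in $(nD)^{O(\log D)}$ time. The same holds for the weighted problem without a return in which $d_2\le\dots\le d_n$ and $d_1$ is arbitrary.

**Proof:** A fragment from $0$ to $n+1$ has $\alpha\ge0$ exactly when it meets all deadlines, including $T$. The output is therefore a solution.

Consider an optimal solution serving at least one job, and apply Theorem 2. The last job is unchanged and is reached no later, so the return is still on time. For each interval $J$ of the peeling, delete the jobs of $J$ from the round trip. This leaves at most $8+\log_\varphi D$ fragments, each with $\alpha\ge0$. The family for the next interval arises from this one by an operation of Step 1.

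The effect of an operation on the state and on the value depends only on the labels and on $j$. By induction along the peeling, the algorithm reaches the state of each of these families with at least the same value. Its output is thus optimal.

In a retained label, $\delta$ and $\alpha$ are integers between $0$ and $(n+1)D$. There are therefore $(nD)^{O(1)}$ labels and $(nD)^{O(\kappa)}$ states, each with $O(\kappa^2)$ successors. This gives the running time.

For the second problem, take an optimal route. Apply Theorem 2 to the part before job $1$, or to the whole route if job $1$ is late. The value of $d_1$ plays no role there. Then sort the part that starts at job $1$. This preserves feasibility, since the proof of Lemma 2(b) does not use the deadline of the first point. The sorted part adds at most one visit to any interval, so $\kappa$ fragments still suffice. Run the algorithm with $t_{j,n+1}=0$ and $d_{n+1}=(n+1)D$. □

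**Corollary 2.** Under ETH, neither problem of Theorem 3 is pseudo-polynomially solvable, and neither is strongly NP-hard.

**Proof:** The first assertion follows from Theorem 1 and Corollary 1. Instances with polynomially bounded data are solved in $n^{O(\log n)}$ time by Theorem 3. Strong NP-hardness would therefore give a quasi-polynomial algorithm for satisfiability, contrary to ETH. □

## 5. Conclusion

The polynomial solvability of the shoreline problem with shoreline deadlines depends on the vehicle being free to stop anywhere. With a deadline on the return, or with one job deadline out of order, the problem is NP-hard. It is solvable in $(nD)^{O(\log D)}$ time, and under ETH the order of this exponent cannot be improved. Both bounds have the same cause: an additional sweep through a stretch of the shoreline can be forced by multiplying the travel times by a constant, and inequality (6) shows that such geometric growth is needed. We leave open whether the lower bounds hold for shorelines in the Euclidean plane.
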